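# A Criterion for Typical Faithfulness in Directed Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual defence of the Faithfulness Assumption is that almost every distribution that is Markov to a directed acyclic graph is faithful to it. The discovery algorithm of Richardson (1996) makes the same assumption for graphs with cycles. Does the defence carry over? For positive discrete distributions I show that it does so, for all numbers of levels, exactly when the graph is Markov equivalent to a chain graph. For every other graph, including every graph on which Richardson's algorithm outputs a dotted underlining, the levels can be chosen so that almost every Markov distribution is *unfaithful*. In a five-variable example, almost every one is faithful to no directed graph at all. Faithfulness becomes typical again, for every graph, once the variables in each feedback loop have enough levels relative to the loop's inputs. For Gaussian models whose loops have two variables, it holds almost everywhere exactly when the dotted underlinings form 1-tough graphs, which is coNP-complete to decide.

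## 1 MARKOV MODELS OF DIRECTED GRAPHS

Let $G$ be a directed graph on a finite set $V$, possibly with cycles. Write $\mathrm{An}(A)$ for the ancestors of $A$, including $A$ itself, and call $A$ *ancestral* if $\mathrm{An}(A)=A$. A *component* of $G$ is a strongly connected component, and a *loop* is a component with at least two vertices. For a component $C$, $\mathrm{Pa}(C)$ is the set of vertices outside $C$ that have a child in $C$.

**Definition:** Moral graph

For ancestral $A$, the undirected graph $m(A)$ joins two vertices of $A$ when one is a parent of the other or they have a common child in $A$.

With or without cycles, $Z$ d-separates $X$ from $Y$ if and only if it separates them in $m(\mathrm{An}(X\cup Y\cup Z))$ (Spirtes 1995; see also Koster 1996).

### 1.1 The Markov and Faithfulness Conditions

A distribution is *Markov* to $G$ if every d-separation in $G$ is a conditional independence. It is *faithful* if, in addition, it has no other conditional independence. In Richardson (1996), a directed cyclic graph model is a graph together with any distribution Markov to it, and the CCD algorithm is proved correct when that distribution is faithful.

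For acyclic graphs the unfaithful distributions have measure zero among the Markov ones, in both the Gaussian case (Spirtes *et al.* 1993) and the discrete case (Meek 1995). Near-violations can nevertheless have large volume (Uhler *et al.* 2013). Peña (2009, 2011) extended the measure zero theorems to chain graphs, which here always carry the Lauritzen–Wermuth–Frydenberg Markov property. Boeken *et al.* (2026) proved that the faithful distributions of an acyclic graph are open and dense among its Markov distributions, for arbitrary standard Borel state spaces.

For cyclic graphs, Spirtes (1995) showed that a partial correlation vanishes for all parameters of the linear structural equation model of $G$ if and only if the corresponding d-separation holds. Partial covariances are rational in these parameters, so generic parameters give a faithful nonsingular Gaussian distribution. With cycles, however, linear equations need not generate all the Gaussian Markov distributions, and this result says nothing about categorical variables.

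## 2 TYPICALITY

Give each variable $v$ a finite set $\mathcal X_v$ of at least two *levels*, and let $\mathcal X_A=\prod_{v\in A}\mathcal X_v$. Let $M(G)$ be the set of strictly positive Markov distributions on $\mathcal X_V$, and $F(G)$ the set of faithful ones. Both sets are semialgebraic, and $F(G)$ is open in $M(G)$.

Conditional independence models need not be smooth (Drton 2009; Drton & Xiao 2010), so I do not assume a parametrization. "Measure" means Hausdorff measure in dimension $\dim M(G)$. A semialgebraic subset has measure zero exactly when its dimension is less than $\dim M(G)$. For an acyclic graph this agrees with Meek's use of Lebesgue measure on conditional probabilities.

### 2.1 THE TYPICALITY PROBLEM

For which directed graphs is almost every Markov distribution faithful?

### 2.2 SPLIT PAIRS

**Definition:** Split pair

For a component $C$, let $H_C$ be the subgraph of $m(\mathrm{An}(C))$ induced on $C\cup\mathrm{Pa}(C)$. A *split pair* of $C$ is a pair of vertices of $\mathrm{Pa}(C)$ that are not adjacent in $H_C$.

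Only loops can have split pairs. They are closely related to the dotted underlinings in Richardson's partial ancestral graphs (PAGs). By his Corollary A, a non-descendant $a$ of $c\in C$ is adjacent to $c$ in the PAG exactly when $a\in\mathrm{Pa}(C)$ and $ac$ is an edge of $H_C$. Hence CCD places a dotted underlining on $a\to c\leftarrow b$ exactly when $\{a,b\}$ is a split pair of $C$ with common neighbour $c$ in $H_C$. In a long loop a split pair may have no such neighbour.

Consider Richardson's running example,
$$a\to c_1\rightleftarrows c_2\leftarrow b,$$
which entails $a\perp\!\!\!\perp b$ and $a\perp\!\!\!\perp b\mid\{c_1,c_2\}$. Let $a,c_1,c_2$ be binary, let $b$ have levels $0,\dots,4$, and let $y$ denote the joint value of $c_1,c_2$. A positive Markov distribution has a unique expression
$$p(x_a)\,p(x_b)\,\mu(y)\,(1+\varphi_{x_a}(y))\,(1+\gamma_{x_b}(y)),\qquad \varphi_0=\gamma_0=0,$$
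where $\mu$ is a distribution. Apart from positivity, there are two requirements. The functions $\varphi_1,\gamma_1,\dots,\gamma_4$ lie in the three-dimensional space of functions with $\mu$-mean zero, and $\varphi_1$ is $\mu$-orthogonal to each $\gamma_j$.

The first three factors have 8 parameters. Distributions with $\varphi_1\ne0$ therefore form a set of dimension $8+3+4\cdot2=19$. Those with $\varphi_1=0$ form a set of dimension $8+4\cdot3=20$. So in almost every Markov distribution, $a$ is independent of all the other variables.

## 3 WHEN FAITHFULNESS IS TYPICAL

### 3.1 DISCRETE VARIABLES

**Theorem 1 (Dichotomy)**

For a directed graph $G$ the following are equivalent:

(i) $G$ has no split pair.

(ii) $G$ has the same separation statements as some chain graph.

(iii) For every choice of levels, $F(G)$ is dense in $M(G)$.

(iv) For every choice of levels, almost every member of $M(G)$ is faithful.

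(v) For every choice of levels, $F(G)$ has positive measure.

If a loop $C$ has a split pair, then there is a set $B\subseteq\mathrm{Pa}(C)$ with the following property. Whatever the levels of the variables outside $B$, the levels of those in $B$ can be chosen so that $F(G)$ is non-empty and has measure zero.

The proof is in §4. When $F(G)$ has measure zero, so does its closure. The unfaithful distributions then contain a non-empty open subset of $M(G)$, and every prior with full support on $M(G)$ gives them positive probability.

The failure occurs when the inputs of a loop have many levels compared with the loop. The next theorem treats the opposite situation.

**Theorem 2 (Loops with Many Levels)**

Suppose that, for each loop $C$ having a split pair, every variable in $C$ has at least
$$2^{|C|+|\mathrm{Pa}(C)|}\,|\mathcal X_{\mathrm{Pa}(C)}|^2$$
levels. Then $F(G)$ is dense in $M(G)$, and almost every member of $M(G)$ is faithful.

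The proof is in §5. I have not tried to optimize the bound. The two theorems show that any graph with a split pair can be made almost surely faithful, or almost surely unfaithful, just by choosing the numbers of levels.

### 3.2 A MODEL THAT TYPICALLY FITS NO GRAPH

In §2.2 the typical distribution merely loses an edge. The failure can be more serious.

**Proposition:** Let $G$ consist of the cycle $c_1\to c_2\to c_3\to c_1$ and the edges $a\to c_2$ and $b\to c_3$. Let $a,c_2,c_3$ be binary, let $c_1$ be ternary, and let $b$ have at least 25 levels. Then almost every member of $M(G)$ is faithful to no directed graph, cyclic or acyclic, even if hidden variables are allowed.

The proof is in §4.5.

### 3.3 GAUSSIAN VARIABLES AND COMPLEXITY

Let $N(G)$ be the set of positive definite covariance matrices whose Gaussian distributions are Markov to $G$, with measure defined as before. Suppose every loop of $G$ has two vertices. For each loop $C$ form the graph on $\mathrm{Pa}(C)$ whose edges are the split pairs, and let $\Gamma$ be the disjoint union of these graphs. Here every parent of a loop is adjacent in the PAG to both of its vertices, so the edges of $\Gamma$ correspond exactly to the pairs joined by dotted underlinings at each loop.

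Write $\omega$ for the number of connected components of an undirected graph. A connected graph $\Gamma'$ is *1-tough* if $\omega(\Gamma'-S)\le|S|$ for every non-empty vertex set $S$ (Chvátal 1973). Put
$$\sigma=\max_{\emptyset\ne S\subseteq V(\Gamma)}\big[\omega(\Gamma-S)-|S|-\omega(\Gamma)\big],$$
with $\sigma=-\infty$ if $\Gamma$ has no vertices.

**Theorem 3 (Toughness)**

Suppose every loop of $G$ has two vertices.

(a) If $\sigma<0$, almost every member of $N(G)$ is faithful. If $\sigma>0$, almost every member is unfaithful. If $\sigma=0$, both kinds have positive measure.

(b) Almost every member of $N(G)$ is faithful if and only if every connected component of $\Gamma$ is 1-tough.

(c) Deciding whether this holds is coNP-complete, even when $G$ has just one directed cycle.

The proof is in §6. For example, take a supply and demand loop with $r\ge1$ exogenous variables entering only one equation and $s\ge1$ entering only the other. Then $\Gamma=K_{r,s}$ and $\sigma=|r-s|-1$. Faithfulness holds almost everywhere when $r=s$, and fails almost everywhere when $|r-s|\ge2$.

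This does not conflict with Spirtes' theorem. When $\sigma>0$, the linear structural equation models themselves occupy a null subset of $N(G)$. A measure zero argument for faithfulness must then rely on the form of the equations, since the Markov condition alone points the other way. I do not have a Gaussian criterion for larger loops.

## 4 Proof of Theorem 1 (Dichotomy)

The proof writes $M(G)$ as a product with one factor for each component, and then studies a single factor. I use the following facts about semialgebraic sets (van den Dries 1998, Ch. 4), with $\dim\emptyset=-\infty$.

- Dimension is preserved by semialgebraic bijections and is additive over products.
- If $Z\neq\emptyset$, then $\dim(\overline Z\setminus Z)<\dim Z$.
- For a semialgebraic map, the points whose fibres have dimension $f$ form a semialgebraic set. The preimage of a semialgebraic set $D$ of such points has dimension $\dim D+f$.

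### 4.1 FACTORIZATION

For an undirected graph $H$ and a vertex set $S$, let $T_H(S)$ be the group of functions on $\mathcal X_S$ of the form $\prod_Q\psi_Q(x_Q)$, where $Q$ ranges over the complete subsets of $S$ and each $\psi_Q$ is positive. Fix a baseline level 0 for each variable. The factors become unique if $\psi_Q$ is required to equal 1 whenever some coordinate of $x_Q$ is 0. Their remaining entries identify $T_H(S)$ with an open orthant.

For a component $C$, define the set of *kernels*
$$Y_C=\Big\{k\in T_{H_C}(C\cup\mathrm{Pa}(C)):\ \sum_{x_C}k\equiv1\Big\}.$$
The first lemma rearranges the factorization of Spirtes (1995).

**Lemma 1:** The map $(k_C)\mapsto\prod_Ck_C$ is a semialgebraic homeomorphism from $\prod_CY_C$ onto $M(G)$. Its inverse is given by $k_C=p(x_C\mid x_{\mathrm{Pa}(C)})$.

**Proof:** By the moral graph criterion and the Hammersley–Clifford theorem, a positive $p$ is Markov if and only if its marginal $p_A$ lies in $T_{m(A)}(A)$ for every ancestral $A$.

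Suppose $p=\prod k_C$. Summing out the components outside $A$ in reverse topological order gives $p_A=\prod_{C\subseteq A}k_C$. For $C\subseteq A$ the graph $H_C$ is a subgraph of $m(A)$, so $p$ is Markov. The formula for the inverse follows as well.

Conversely, let $p$ be Markov. List the components so that each $A_i=C_1\cup\dots\cup C_i$ is ancestral. In $m(A_i)$ the set $\mathrm{Pa}(C_i)$ separates $C_i$ from the remaining vertices. Hence $p=\prod k_C$ with $k_C=p(x_C\mid x_{\mathrm{Pa}(C)})$. Also $k_C=p_{\mathrm{An}(C)}/p_{\mathrm{An}(C)\setminus C}$, and both numerator and denominator factorize over $m(\mathrm{An}(C))$. Fixing the variables on which $k_C$ does not depend shows that $k_C\in Y_C$. ∴

### 4.2 A FAITHFUL MEMBER

The construction below normalizes a product of local conditional distributions, as Ferradini *et al.* (2025) do. Such a product is not generally Markov, but a special choice of factors makes it so. The reduction to a tree follows the acyclic arguments of Geiger & Pearl (1990) and Meek (1995).

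**Lemma 2:** For every $G$ and every choice of levels, $F(G)\ne\emptyset$.

**Proof:** First let all variables take the values $\pm1$. Given edge weights with $\sum_u|\beta_{uv}|<1$ for each $v$, set
$$f_v=\tfrac12\Big(1+x_v\sum_{u\to v}\beta_{uv}x_u\Big),\qquad p_\beta\propto\prod_vf_v.$$

A term in the expansion of $\prod_{v\in C}f_v$ selects one incoming edge for each vertex of some set $I\subseteq C$. It survives summation over $x_C$ only if each vertex of $C$ meets an even number of selected edges. Each vertex of $I$ must then be the tail of a selected edge. There are only $|I|$ selected edges, so all their tails lie in $I$. Thus $\sum_{x_C}\prod_{v\in C}f_v$ does not depend on $x_{\mathrm{Pa}(C)}$, and $p_\beta\in M(G)$ by Lemma 1.

Now let $a$ and $b$ be d-connected given $S$. Let $d(c)$ be the length of a shortest directed path from $c$ to $S$. Choose a d-connecting path $\pi$ minimizing the sum of $1+d(c)$ over its colliders. For each collider $c$, choose a shortest directed path $\rho_c$ from $c$ to $S$.

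**Claim:** Each $\rho_c$ meets $\pi$ only at $c$, and the $\rho_c$ are pairwise disjoint.

Suppose $\rho_c$ first returns to $\pi$ at $u$. Replace the part of $\pi$ between $c$ and $u$ by the corresponding part of $\rho_c$. Then $c\notin S$ becomes a non-collider. The vertex $u$ is an ancestor of $S$, and it remains a collider if $u\in S$. So the new path is d-connecting, and its sum is smaller because $d(u)<d(c)$.

Next suppose $u$ is the first vertex of $\rho_c$ lying on $\rho_{c'}$. Replacing the part of $\pi$ between $c$ and $c'$ by $c\to\dots\to u\leftarrow\dots\leftarrow c'$ again gives a d-connecting path with a smaller sum. This proves the claim.

Put $\beta=1/3$ on the tree formed by $\pi$ and the $\rho_c$, and $\beta=0$ elsewhere. Set all variables in $S$ to 1. For a collider $c$ with neighbours $u,v$ on $\pi$, summing over the free variables of $\rho_c$ leaves the factor
$$\tfrac12\big(1+3^{-1-d(c)}(x_u+x_v)\big).$$
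An edge $uv$ of $\pi$ that meets no collider contributes $\tfrac12(1+x_ux_v/3)$. Both factors are invertible $2\times2$ matrices. The table $p_\beta(x_a,x_b,x_S=1)$ is a positive multiple of the product of these matrices along $\pi$, so its determinant is non-zero.

Each independence not entailed by $G$ therefore confines $\beta$ to a proper algebraic set. Any admissible $\beta$ outside these finitely many sets gives a faithful distribution.

For general levels, divide each $\mathcal X_v$ into two non-empty blocks labelled $\pm1$, and spread the probability uniformly within blocks. This multiplies every marginal by a product of one-variable factors, so the independences are unchanged. ∴

### 4.3 GRAPHS WITHOUT A SPLIT PAIR

Say that a set $Y$ has the *identity property* if every polynomial vanishing on a non-empty relatively open subset of $Y$ vanishes on $Y$. The property passes to finite products, by varying one factor at a time.

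**Lemma 3:** If $M(G)$ has the identity property, then $F(G)$ is dense. If $F(G)$ is dense, then almost every member of $M(G)$ is faithful.

**Proof:** By Lemma 2, each independence not entailed by $G$ requires the vanishing of a polynomial that is not identically zero on $M(G)$. Its zero set is closed and has empty interior in $M(G)$. There are finitely many such independences, so $F(G)$ is dense. In that case $M(G)\setminus F(G)\subseteq\overline{F(G)}\setminus F(G)$ has smaller dimension. ∴

For kernels $k_0=\prod\psi^0_Q$ and $k_1=\prod\psi^1_Q$, write
$$g_t=\prod_Q\big((1-t)\psi^0_Q+t\psi^1_Q\big).\tag{1}$$
Boeken *et al.* (2026) use a similar interpolation for acyclic graphs.

**Lemma 4:** If $\mathrm{Pa}(C)$ is complete in $H_C$, then $Y_C$ has the identity property.

**Proof:** The function $\sum_{x_C}g_t$ depends only on a complete set. So $k_t=g_t/\sum_{x_C}g_t$, for $0\le t\le1$, is a rational curve in $Y_C$ from $k_0$ to $k_1$. A polynomial vanishing on $Y_C$ near $k_0$ vanishes along the whole curve. ∴

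**(i) implies (ii).** For each component $C$, take the edges of $H_C$ that meet $C$. Leave those inside $C$ undirected, and direct the others into $C$. The result is a chain graph whose chain components, their parent sets, and the ancestral sets are those of $G$. By (i), its moral graph on an ancestral set $A$ is $\bigcup_{C\subseteq A}H_C=m(A)$. So it has the same separation statements as $G$.

**(ii) implies (iii).** The positive Markov distributions of a chain graph are exactly the products of conditional distributions of each chain component given its parents, each factorizing over the moral graph on that component and its parents (Frydenberg 1990; Lauritzen 1996, §3.2.3). The parent set is complete in this moral graph. The proof of Lemma 4 thus applies to each factor, so $M(G)$ has the identity property. Now apply Lemma 3.

Lemma 3 also shows that (iii) implies (iv), and (iv) plainly implies (v).

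### 4.4 GRAPHS WITH A SPLIT PAIR

Let $\{a,b_1\}$ be a split pair of $C$. Write $P=\mathrm{Pa}(C)$ and $T=T_{H_C}$. In this subsection adjacency refers to $H_C$.

Choose $B=\{b_1,\dots,b_s\}\subseteq P$ maximal among the complete sets that contain $b_1$ and have a common neighbour in $C$. Such sets exist because $b_1$ has a child in $C$. For $0\le j\le s$ let
$$U_j=(C\cup P)\setminus\{b_1,\dots,b_j\},\qquad S_j=\{v\in U_j: v\text{ is adjacent to each of }b_1,\dots,b_j\}.$$
Put $R=S_s\cap C$ and $W=S_s\cap P$. Then $R\ne\emptyset$ and $a\notin B\cup W$. By maximality of $B$, no edge joins $R$ to $W$.

Given the levels outside $B$, choose those of $b_s,b_{s-1},\dots,b_1$, in that order, so that
$$|\mathcal X_{b_j}|>|\mathcal X_{U_j}|.\tag{2}$$

Call a function on $\mathcal X_{U_j}$ *sensitive* if its sum over $x_{C\setminus R}$ depends on $x_a$. For $\mu\in T(U_j)$ define
$$\Phi_j(\mu)=\Big\{h\in T(S_j):\sum_{x_C}\mu h\equiv1\Big\},\qquad \Phi_j^*(\mu)=\{h\in\Phi_j(\mu):\mu h\text{ is sensitive}\}.$$
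Let $\delta_j=\max_\mu\dim\Phi_j(\mu)$. Constant functions show that $\delta_j\ge0$.

**Lemma 5:** $\dim\Phi_j^*(\mu)<\delta_j$ for every $j$ and every $\mu\in T(U_j)$.

**Proof:** The proof is by downward induction on $j$.

**Base case, $j=s$.** As no edge joins $R$ to $W$, each $h\in T(S_s)$ is uniquely $h_Rh_W$ with $h_R\in T(R)$, $h_R(0)=1$ and $h_W\in T(W)$. With $\nu=\sum_{x_{C\setminus R}}\mu$, the condition defining $\Phi_s(\mu)$ is
$$\sum_{x_R}\nu\,h_R=1/h_W.$$
So $h\mapsto h_R$ maps $\Phi_s(\mu)$ injectively into an orthant of dimension $\dim T(R)-1$. For constant $\mu$ the map is onto, so this dimension is $\delta_s$.

If $\dim\Phi_s(\mu)<\delta_s$ there is nothing to prove. Otherwise the image contains an open subset of the orthant. On that subset $\sum_{x_R}\nu h_R$ does not depend on $x_a$, since $a\notin W$. This is a polynomial condition, so it holds for all $h_R\in T(R)$. Now $T(R)$ contains all products of positive one-variable functions, and these span all functions on $\mathcal X_R$. Hence $\nu$ does not depend on $x_a$. Neither does $\nu h$, so $\Phi_s^*(\mu)=\emptyset$.

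**Inductive step.** Let $j<s$, $b=b_{j+1}$ and $n=|\mathcal X_b|$. For $h\in T(S_j)$, let $g$ be the product of its normalized factors $\psi_Q$ with $Q\not\subseteq S_{j+1}\cup\{b\}$. No such $Q$ contains $b$. For each level $i$ of $b$, let $h_i$ and $\mu_i$ be the restrictions of $h/g$ and $\mu$ to $x_b=i$.

The map $h\mapsto(g,(h_i))$ identifies $T(S_j)$ with $\mathcal G\times T(S_{j+1})^n$, where $\mathcal G\subseteq T(U_{j+1})$ is the set of possible $g$. By (2), $\dim\mathcal G<n$. Moreover,
$$h\in\Phi_j(\mu)\iff h_i\in\Phi_{j+1}(\mu_ig)\text{ for all }i,\tag{3}$$
and $\mu h$ is sensitive exactly when some $\mu_igh_i$ is.

Apply (3) with $g=1$ and with $\mu$ replaced by a function that attains $\delta_{j+1}$, regarded as constant in $x_b$. This gives
$$\delta_j\ge n\,\delta_{j+1}.\tag{4}$$

Return to the given $\mu$. Partition $\mathcal G$ into finitely many semialgebraic sets $D$, on each of which all the numbers
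$$f_i=\dim\Phi_{j+1}(\mu_ig),\qquad f_i^*=\dim\Phi^*_{j+1}(\mu_ig)$$
are constant. Then $\Phi_j^*(\mu)$ is a finite union of sets
$$Z=\{h\in\Phi_j(\mu):g\in D,\ h_{i_0}\in\Phi^*_{j+1}(\mu_{i_0}g)\}.$$
A non-empty such set has dimension $\dim D+f^*_{i_0}+\sum_{i\ne i_0}f_i$. Let $f=f_{i_1}$ be the largest of the $f_i$.

**Case 1:** $f<\delta_{j+1}$. By (4),
$$\dim Z\le\dim\mathcal G+n(\delta_{j+1}-1)<n\,\delta_{j+1}\le\delta_j.$$

**Case 2:** $f=\delta_{j+1}$. By induction $f^*_{i_0}<f$, so $\dim Z<\dim D+nf$. Let $\mu'\in T(U_j)$ equal $\mu_{i_1}$ at every level of $b$. By (3), the part of $\Phi_j(\mu')$ with $g\in D$ has dimension $\dim D+nf$. So again $\dim Z<\delta_j$. ∴

For $j=0$ we have $\Phi_0(\mu)=\{k/\mu:k\in Y_C\}$, so $\delta_0=\dim Y_C$. By Lemma 5 with $\mu=1$, and Lemma 1, almost every $p\in M(G)$ has a kernel $k_C$ that is not sensitive. That is, almost every $p$ satisfies
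$$a\perp\!\!\!\perp R\mid P\setminus\{a\}.\tag{5}$$

But $a$ has a child in $C$, and $C$ is strongly connected. So there is a directed path from $a$ to $R$ whose other vertices all lie in $C$. This path d-connects $a$ and $R$ given $P\setminus\{a\}$, so (5) violates faithfulness.

Together with Lemma 2, this proves the last assertion of Theorem 1. It also shows that (v) implies (i), and the proof is complete. ∴

### 4.5 PROOF OF THE PROPOSITION

Here $B=\{b\}$, $R=\{c_2,c_3\}$ and $|\mathcal X_{U_1}|=24$, so (2) holds. By (5) and $a\perp\!\!\!\perp b$, almost every member of $M(G)$ lies in the subset $M_0$ on which $a\perp\!\!\!\perp\{b,c_2,c_3\}$.

Write $x_i$ for the value of $c_i$. The graph $m(V)$ is decomposable, with cliques $ac_1c_2$, $c_1c_2c_3$ and $c_2c_3b$. Thus $M_0$ consists of the positive distributions
$$p(x_b,x_2,x_3)\,p(x_1\mid x_2,x_3)\,p(x_a\mid x_1,x_2)$$
for which $p(x_a=1\mid x_2,x_3)$ equals a constant $\alpha$. For each value of $x_2$ define vectors in $\mathbb R^3$, indexed by $x_1$:
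$$\varphi=p(x_a=1\mid x_1,x_2)-\alpha,\qquad \pi_i=p(x_1\mid x_2,x_3=i)\quad(i=0,1).$$
The only equality constraints on $\varphi$ and the probability vectors $\pi_i$ are $\varphi\cdot\pi_0=\varphi\cdot\pi_1=0$.

The triples with $\varphi\ne0$ and $\pi_0\ne\pi_1$ form a set of dimension 5. Those with $\varphi=0$, and those with $\pi_0=\pi_1$, form sets of dimension 4. A non-zero $\varphi$ orthogonal to $\pi_0$ is not constant. Hence almost every member of $M(G)$ satisfies
$$a\perp\!\!\!\perp c_3\mid c_2\qquad\text{and}\qquad a\perp\!\!\!\perp c_3\mid\{c_1,c_2\},$$
but satisfies neither $a\perp\!\!\!\perp c_1\mid c_2$ nor $c_1\perp\!\!\!\perp c_3\mid c_2$.

No nonsingular Gaussian has this pattern, because partial covariances satisfy
$$\Sigma_{ac_3\cdot c_1c_2}=\Sigma_{ac_3\cdot c_2}-\Sigma_{ac_1\cdot c_2}\,\Sigma_{c_1c_3\cdot c_2}/\Sigma_{c_1c_1\cdot c_2}.$$
Every directed graph has a faithful nonsingular Gaussian (§1.1). So the pattern is not given by d-separation in any directed graph containing these vertices. ∴

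## 5 Proof of Theorem 2 (Loops with Many Levels)

By Lemmas 1, 3 and 4, it is enough to prove the identity property for $Y_C$ when $C$ has a split pair. The curve (1) can no longer be normalized by division. Instead it is normalized by reweighting one variable of the loop.

Fix $v\in C$, and write $P=\mathrm{Pa}(C)$ and $w=|\mathcal X_P|$. Call $k\in Y_C$ *revealing* if the $w\times|\mathcal X_v|$ matrix of marginal probabilities $k(x_v\mid x_P)$ has rank $w$.

**Lemma 6:** Under the hypothesis of Theorem 2, the revealing kernels are dense in $Y_C$.

**Proof:** Let $k\in Y_C$. Take a spanning tree of $C$ in $H_C$, and attach each vertex of $P$ as a leaf to one of its children in $C$. Call the resulting edges $e_1,\dots,e_r$, where $r=|C|+|P|-1$.

Put $J=2^rw$ and $L=\mathcal X_P\times\{1,\dots,J\}$. By hypothesis we may regard $L$ as a subset of $\mathcal X_c$ for every $c\in C$. For $\ell=(y,j)\in L$, let $\xi^\ell$ be the configuration with $x_P=y$ and $x_c=\ell$ for all $c\in C$. Given $\lambda_i\in\mathbb R^L$, set
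$$u_i=\sum_{\ell\in L}\lambda_i(\ell)\,\mathbf 1[x_{e_i}=\xi^\ell_{e_i}].$$
Two edges of the tree can meet only at a vertex of $C$, whose value determines $\ell$. Since the tree is connected,
$$\prod_iu_i=\sum_{\ell\in L}\Big(\prod_i\lambda_i(\ell)\Big)\mathbf 1[x=\xi^\ell].\tag{6}$$

Choose $\lambda_1,\dots,\lambda_r$ in turn so that
$$\sum_{x_C}k\,u_i\prod_{i'\in I}u_{i'}=0\quad\text{for all }I\subseteq\{1,\dots,i-1\}\text{ and all }x_P.\tag{7}$$
These are $2^{i-1}w$ homogeneous linear equations in $\lambda_i$. At most $2^{i-1}w$ coordinates can vanish identically on their solution space, so we can choose a solution with at most that many zeros. The total number of zeros is then less than $J$. Hence each $y\in\mathcal X_P$ has a label $\ell_y=(y,j)$ at which no $\lambda_i$ vanishes.

By (7), $k_t=k\prod_i(1+tu_i)$ lies in $Y_C$ for small $t$. Consider the $w\times w$ matrix with entries $k_t(x_v=\ell_{y'}\mid x_P=y)$. It is a polynomial in $t$ of degree at most $r$. By (6), its coefficient of $t^r$ is diagonal and invertible. Its determinant is therefore a non-zero polynomial, and $k_t$ is revealing for all small $t\ne0$. ∴

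**Lemma 7:** If the revealing kernels are dense in $Y_C$, then $Y_C$ has the identity property.

**Proof:** Let a polynomial $q$ vanish on a non-empty open subset of $Y_C$. Choose a revealing $k_0$ in that subset, and let $k_1$ be any revealing kernel. With $g_t$ as in (1), let $A_t$ be the $w\times|\mathcal X_v|$ matrix $\sum_{x_{C\setminus\{v\}}}g_t$. Define
$$s_t=\mathbf 1+A_t^\top(A_tA_t^\top)^{-1}(\mathbf 1-A_t\mathbf 1).$$
This is rational in $t$, is defined at $t=0$ and $t=1$, and equals $\mathbf 1$ at both. Wherever it is defined, $A_ts_t=\mathbf 1$.

The rational curve $g_t\,s_t(x_v)$ thus passes through $k_0$ and $k_1$, and it lies in $Y_C$ for small $t$. So $q$ vanishes identically along it, and $q(k_1)=0$. By density, $q$ vanishes on $Y_C$. ∴

Lemmas 6 and 7 prove Theorem 2. ∴

## 6 Proof of Theorem 3 (Toughness)

### 6.1 REDUCTION TO VECTORS IN THE PLANE

A nonsingular Gaussian is Markov to an undirected graph exactly when its precision matrix vanishes on the non-edges. So the proof of Lemma 1 applies to centred Gaussians, with $T_H$ consisting of positive multiples of exponentials of quadratic forms that have no cross terms on non-edges.

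Let $P=\mathrm{Pa}(C)$. A Gaussian kernel with covariance $K^{-1}$ and mean $K^{-1}\Lambda x_P$ satisfies
$$-2\log k=\text{const}+x_C^\top Kx_C-2x_C^\top\Lambda x_P+x_P^\top\Lambda^\top K^{-1}\Lambda x_P.$$
If $|C|=1$, then $H_C$ is complete and there are no constraints. If $|C|=2$, then a parent of one loop vertex shares that child with the other loop vertex. The only non-edges of $H_C$ are then the split pairs. Writing $z_a\in\mathbb R^2$ for column $a$ of $K^{-1/2}\Lambda$, the constraints say that $z_a\cdot z_b=0$ for each split pair.

Hence $N(G)$ is semialgebraically homeomorphic to $E\times O$. Here $E$ is an open convex set containing all the unconstrained parameters, and
$$O=\{z\in(\mathbb R^2)^{V(\Gamma)}:z_a\cdot z_b=0\text{ for every edge }ab\text{ of }\Gamma\}.$$

This is a space of orthogonal representations in the sense of Lovász *et al.* (1989). The dimension count (8) below is known from binomial edge ideals and planar orthogonal representations (Herzog *et al.* 2010, 2015). Banerjee & Núñez-Betancourt (2017) relate the former to toughness.

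### 6.2 PARTS (a) AND (b)

The graph $\Gamma$ is bipartite, because two parents of the same loop vertex never form a split pair. Let $O_S$ be the part of $O$ on which $z_a=0$ exactly for $a\in S$. On each connected component of $\Gamma-S$, the vectors on one side lie on a common line, and those on the other side lie on the perpendicular line. There is one angle for each connected component and one signed length for each vertex, so
$$\dim O_S=|V(\Gamma)|-|S|+\omega(\Gamma-S).\tag{8}$$

If $z_a=0$ for a parent $a$ of a loop $C$, then $a\perp\!\!\!\perp C\mid\mathrm{Pa}(C)\setminus\{a\}$, although $a$ has a child in $C$. So all faithful distributions lie in $E\times O_\emptyset$. By §1.1 there is at least one.

Letting the angles and lengths range over all real numbers gives a real-analytic map from the connected open set $E\times\mathbb R^{\omega(\Gamma)+|V(\Gamma)|}$ into $N(G)$. Its image contains $E\times O_\emptyset$. Each partial covariance whose vanishing is not entailed pulls back to a non-zero analytic function. Hence the faithful distributions are dense in $E\times O_\emptyset$, and the rest of that set has smaller dimension.

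Every $E\times O_S$ with $S\ne\emptyset$ is wholly unfaithful, and (8) gives
$$\max_{S\ne\emptyset}\dim O_S-\dim O_\emptyset=\sigma.$$
This proves (a).

The expression maximized in $\sigma$ is the sum, over the connected components $\Gamma'$ that meet $S$, of $\omega(\Gamma'-S)-|S\cap V(\Gamma')|-1$. It is negative for all non-empty $S$ exactly when every $\Gamma'$ is 1-tough. This proves (b).

### 6.3 PART (c)

The graph $\Gamma$ can be computed in polynomial time, and a set $S$ certifies that $\sigma\ge0$. So the problem is in coNP.

Recognizing 1-tough connected bipartite graphs is coNP-complete (Kratsch *et al.* 1996; see also Katona & Varga 2019). Let $\Gamma_0$ be a connected bipartite graph with sides $A$ and $B$. Construct $G$ on $A\cup B\cup\{c_1,c_2\}$ with the following edges:

- $c_1\rightleftarrows c_2$;
- $a\to c_1$ for each $a\in A$, and $b\to c_2$ for each $b\in B$;
- $a\to b$ whenever $a\in A$ and $b\in B$ are not adjacent in $\Gamma_0$.

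The only directed cycle is $c_1\rightleftarrows c_2$. Two vertices on the same side have a common child, and two on opposite sides have none. So the split pairs are exactly the edges of $\Gamma_0$. By (b), almost every member of $N(G)$ is faithful if and only if $\Gamma_0$ is 1-tough. ∴
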